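\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\tr}{tr}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Sol}{\mathcal{S}}

\title{Sensitivity of Nonnegative Matrix Factorization\\ with the Kullback-Leibler Divergence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Nonnegative matrix factorization (NMF) with the Kullback-Leibler (KL) divergence is applied to noisy data, often with a lower bound $\varepsilon>0$ on the entries of the factors. Hien and Gillis bounded the effect of $\varepsilon$ on the optimal value and left open its effect on the optimal solutions. We determine the worst-case order of this effect, and of the effect of noise, for matrices whose rank and nonnegative rank both equal the factorization rank $r$. First, after a small perturbation of size $\eta$, every optimal solution is within $C\eta^{\alpha}$ of an exact NMF, up to permutation and scaling. Here $C$ depends on the matrix, but $\alpha=81^{-r^2}$ does not. Second, the order $2^{-\Theta(r^2)}$ of this exponent is sharp, even when the NMF is unique. For each $r\ge8$ we construct a positive matrix with a unique NMF for which a small enough $\varepsilon$ moves every optimal solution by at least $\frac1{12}\varepsilon^{2^{-N}}$, where $N=\lfloor (r-3)/5\rfloor^2$. By the same construction, estimating a unique NMF from Poisson counts to an accuracy inverse polynomial in $r$ can require a number of counts doubly exponential in $r^2$. Finally, for positive matrices of this class with a unique NMF, the dependence is Lipschitz exactly when the factorization is infinitesimally rigid. We give an explicit error bound when both factors are sufficiently scattered.

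\medskip\noindent\textbf{Keywords:} nonnegative matrix factorization $\cdot$ Kullback-Leibler divergence $\cdot$ sensitivity analysis $\cdot$ identifiability $\cdot$ error bounds
\end{abstract}

\section{Introduction}

Let $V\in\R^{m\times n}_+$ and let $r$ be a positive integer. Nonnegative matrix factorization (NMF) approximates $V$ by a product $WH$ with $W\in\R^{m\times r}_+$ and $H\in\R_+^{r\times n}$. For count data, the usual measure of fit is the Kullback-Leibler (KL) divergence
\[
D(V|X)=\sum_{i,j}d(V_{ij}|X_{ij}),\qquad d(x|y)=x\log\frac xy-x+y,
\]
with $d(0|y)=y$, and $d(x|0)=+\infty$ for $x>0$. Following Hien and Gillis~\cite{HG}, we consider for $\varepsilon\ge0$ the problem
\begin{equation}\label{eq:P}
\min_{W\in\R^{m\times r},\,H\in\R^{r\times n}} D(V|WH)\quad\text{such that}\quad W\ge\varepsilon,\ H\ge\varepsilon,
\end{equation}
where the inequalities are entrywise. The case $\varepsilon=0$ is KL NMF. We write $\Sol(V,\varepsilon)$ for the set of global minimizers of~\eqref{eq:P}. It is never empty~\cite[Proposition 1(A)]{HG}.

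\subsection{Motivation}

The columns of $W$ are read as topics, image parts or sources~\cite{LS}, so the factors matter more to a user than the objective value. Yet the factors that are computed belong to a perturbed problem, for two reasons. The data is a noisy version of a low-rank matrix. In addition, a lower bound $\varepsilon>0$ is commonly imposed, since the convergence results of~\cite{TH,HG} need one.

Hien and Gillis proved that the lower bound raises the optimal value by $O(\varepsilon)$~\cite[Proposition 1(B)]{HG}. They pointed out that this gives no control of the minimizers, and proposed their sensitivity as a research problem. The obstacle they identified is that a matrix can have several isolated optimal factorizations, between which the solution may jump.

One can get around this obstacle by measuring the distance to the whole solution set, or by assuming that the factorization is unique. The quantitative question then remains. How small must $\varepsilon$ and the noise be for the factors to be accurate? Is the answer governed by the dimensions or by the rank? Does uniqueness, which is the usual justification for interpreting an NMF, improve it?

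\subsection{Contribution and outline}

Section~\ref{sec:prop} defines the sensitivity exponent $\alpha(V)$. Roughly, it is the best $\alpha$ such that a perturbation of size $\eta$ moves the optimal solutions by $O(\eta^\alpha)$. Section~\ref{sec:existing} reviews earlier work. We then prove three results for matrices of rank $r$ that have an exact NMF with $r$ terms.

\begin{enumerate}
\item In Section~\ref{sec:upper} we show that $\alpha(V)\ge81^{-r^2}$, for all $m$ and $n$, whether or not the factorization is unique.

\item In Section~\ref{sec:lower} we give our main result, a family of positive matrices with unique NMFs and $\alpha(V)\le2^{-\lfloor(r-3)/5\rfloor^2}$. The worst-case exponent is therefore $2^{-\Theta(r^2)}$, with or without uniqueness. Either of the two perturbations is enough to cause this behavior. Section~\ref{sec:poisson} derives a lower bound for all estimators under Poisson noise.

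\item In Section~\ref{sec:lip} we characterize the positive matrices with a unique NMF that have exponent $1$, and show that the others have exponent at most $1/2$. We also prove an explicit linear error bound when both factors are sufficiently scattered.
\end{enumerate}
Table~\ref{tab} lists these results. The longer proofs are in Appendix~\ref{app}.

\begin{table}[ht]\centering
\caption{The sensitivity exponent. All rows but the first are under Assumption~\ref{as}.}\label{tab}
\smallskip
\begin{tabular}{|l|c|c|}\hline
Input matrix & Exponent & Reference\\\hline
arbitrary & $>0$ & Prop.~\ref{prop:general}\\
rank $r$, with an exact NMF & $\ge81^{-r^2}$ & Thm.~\ref{thm:upper}\\
positive, unique NMF, worst case ($r\ge8$) & $\le2^{-\lfloor(r-3)/5\rfloor^2}$ & Thm.~\ref{thm:lower}\\
unique NMF, not infinitesimally rigid & $\le1/2$ & Thm.~\ref{thm:rigid}\\
positive, unique NMF, infinitesimally rigid & $1$ & Thm.~\ref{thm:rigid}\\
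positive, both factors sufficiently scattered & $1$ & Thm.~\ref{thm:ssc}\\\hline
\end{tabular}
\end{table}

\section{Some properties of perturbed KL NMF}\label{sec:prop}

We write $[n]=\{1,\dots,n\}$, $e$ for the all-ones vector and $e_k$ for the unit vectors. The norm $\|\cdot\|$ is the Euclidean or Frobenius norm, and $\|\cdot\|_2$ is the spectral norm. The $r$th singular value of $A$ is $\sigma_r(A)$ and its pseudoinverse is $A^\dagger$. The letter $C$ denotes positive constants that may change from line to line. Unless stated otherwise, they depend on $V$ and $r$.

\subsection{The sensitivity exponent}

To remove the permutation and scaling ambiguities, we compare factorizations through their rank-one terms:
\[
\dist\big((W,H),(W',H')\big)=\min_\pi\max_{k\in[r]}\big\|W_{:,k}H_{k,:}-W'_{:,\pi(k)}H'_{\pi(k),:}\big\|,
\]
where $\pi$ ranges over the permutations of $[r]$. This is a pseudometric. An \emph{exact NMF} of $V$ is a nonnegative pair with inner dimension $r$ and product $V$. It is \emph{unique} if all exact NMFs of $V$ are at distance zero from it.

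\begin{definition}
The \emph{sensitivity exponent} $\alpha(V)$ is the supremum of the numbers $\alpha\ge0$ for which there is a constant $C$ such that
\[
\dist\big((W,H),\Sol(V,0)\big)\le C\eta^\alpha\qquad\text{for all }(W,H)\in\Sol(U,\varepsilon),
\]
whenever $U\ge0$, $\varepsilon\ge0$ and $\eta=\|U-V\|+\varepsilon$ is positive and small enough.
\end{definition}

Taking $U=(1+t)V$ shows that $\alpha(V)\le1$ for $V\neq0$. The next proposition is proved in Appendix~\ref{app:general}.

\begin{proposition}\label{prop:general}
For every $V\ge0$ and every $r$, we have $\alpha(V)>0$.
\end{proposition}

Its proof gives no value for the exponent. Our quantitative results hold in the setting of the identifiability literature.

\begin{assumption}\label{as}
The matrix $V$ has no zero row or column, $\rank(V)=r$, and $V$ has an exact NMF $(W^*,H^*)$.
\end{assumption}

Under this assumption $\Sol(V,0)$ is the set of exact NMFs of $V$. Nothing is assumed about the rank of the perturbed matrix $U$.

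\subsection{Residuals of optimal solutions}

Applying $\log t\le t-1$ to $t=\sqrt{y/x}$ and to $t=x/y$ gives
\begin{equation}\label{eq:d}
(\sqrt x-\sqrt y)^2\le d(x|y)\le (x-y)^2/y .
\end{equation}

\begin{proposition}\label{prop:res}
Let Assumption~\ref{as} hold, let $\eta=\|U-V\|+\varepsilon\in(0,1]$, and let $(W,H)\in\Sol(U,\varepsilon)$. Then $\|WH-V\|\le C\sqrt\eta$. If $V>0$, then $\|WH-V\|\le C\eta$.
\end{proposition}

\begin{proof}
The pair $(W^*+\eta ee^\top,H^*+\eta ee^\top)$ is feasible. Its product $X$ satisfies $\|X-U\|\le C\eta$. Since $W^*$ has no zero row, also $X_{ij}\ge V_{ij}+\eta/C$. By the upper bound in~\eqref{eq:d}, the optimal value is at most $C\eta$, and at most $C\eta^2$ if $V>0$. By the lower bound in~\eqref{eq:d}, $WH$ is bounded and $\|WH-U\|^2\le C\,D(U|WH)$.
\end{proof}

\subsection{Reduction to an $r\times r$ matrix}

Two factorizations of a rank-$r$ matrix differ by an invertible $r\times r$ matrix. We need an approximate form of this fact.

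\begin{proposition}\label{prop:red}
Let Assumption~\ref{as} hold and let $\sigma=\min\{\sigma_r(W^*),\sigma_r(H^*)\}$. Suppose that $\Delta=WH-V$ satisfies $\|\Delta\|\le\sigma^2/2$. Then $P=W^{*\dagger}W$ is invertible and, with $Q=P^{-1}$,
\[
W=\hat WP,\qquad H=Q\hat H,\qquad \|\hat W-W^*\|\le2\|\Delta\|/\sigma,\qquad\|\hat H-H^*\|\le\|\Delta\|/\sigma .
\]
\end{proposition}

\begin{proof}
Put $\hat H=PH=H^*+W^{*\dagger}\Delta$ and $F=W^{*\dagger}\Delta H^{*\dagger}$, so that $\|F\|\le1/2$. Then $PHH^{*\dagger}=I+F$ is invertible, and hence so is $P$. Put $\hat W=WQ$. Multiplying $\hat W\hat H=V+\Delta$ on the right by $H^{*\dagger}$ gives
$(\hat W-W^*)(I+F)=(I-W^*W^{*\dagger})\Delta H^{*\dagger}$, and the bound on $\hat W$ follows.
\end{proof}

Permuting or rescaling the terms of $(W,H)$ acts on the columns of $P$ and the rows of $Q$. It leaves $\hat W$ and $\hat H$ unchanged.

\section{Existing results}\label{sec:existing}

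\subsection{Uniqueness and rigidity}

Huang, Sidiropoulos and Swami~\cite{HSS} proved that a rank-$r$ NMF is unique when $W^{*\top}$ and $H^*$ are sufficiently scattered. Krone and Kubjas~\cite{KK} introduced infinitesimal rigidity for NMF and showed that it implies local uniqueness. Both results concern exact data, and Section~\ref{sec:lip} builds on them. Laurberg et al.~\cite{Lau} proved that the error on a unique NMF tends to zero with the noise. This is the earlier result closest to our question, and it does not give a rate.

\subsection{Robustness under structural assumptions}

Rates are known for separable NMF~\cite{AGKM,GV} and for archetypal analysis under a quantitative uniqueness condition~\cite{JM}. They are also known for estimators that favor a small volume, under strengthened scattering conditions~\cite{CHYL,BGS}. Each of these works pairs a structural assumption with an estimator adapted to it. Singularities of NMF have also been studied to bound the Bayesian learning coefficient~\cite{HME}, which concerns prediction rather than the factors. We know of no earlier determination of the worst-case exponent for the factors of plain NMF.

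\subsection{Algebraic complexity}

Under Assumption~\ref{as}, exact NMF is a problem in $O(r^2)$ real unknowns~\cite{Vav}. Moitra~\cite{Moi} obtained the same count without the rank assumption. Polynomial systems of bounded degree satisfy \L ojasiewicz inequalities with exponents exponential in the number of unknowns~\cite{DK,BM}, and repeated squaring is the classical extremal example~\cite{Kol}. Universality theorems~\cite{Shi,DHM} encode polynomial systems in NMF and in nested polytope problems. In those encodings the inner dimension grows at least linearly with the number of operations, and only exact solutions are described. Our construction fits $\Theta(r^2)$ successive squarings into rank $r$, and it also controls the minimizers of~\eqref{eq:P}.

\section{New sensitivity bounds}

\subsection{An exponent that depends only on the rank}\label{sec:upper}

\begin{theorem}\label{thm:upper}
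Let Assumption~\ref{as} hold. Every nonnegative pair $(W,H)$ with $\|WH-V\|$ small enough satisfies
\[
\dist\big((W,H),\Sol(V,0)\big)\le C\,\|WH-V\|^{2\cdot81^{-r^2}} .
\]
Consequently $\alpha(V)\ge81^{-r^2}$.
\end{theorem}

The proof, in Appendix~\ref{app:upper}, combines Proposition~\ref{prop:red} with the gradient inequality of~\cite{DK} on the faces of a polytope. The dimensions $m$ and $n$ affect the number of faces, but not the exponent.

\subsection{Unique factorizations with the worst exponent}\label{sec:lower}

\begin{theorem}\label{thm:lower}
There is an absolute constant $c\ge1$ with the following property. Let $r\ge8$ and $N=\lfloor(r-3)/5\rfloor^2$. There are matrices $V_z$, for $0\le z\le r^{-c2^N}$, with $O(r^2)$ rows and columns, entries in $[r^{-c},r^c]$ and $\|V_z-V_0\|\le z$, such that:

\smallskip\noindent
(A) Each $V_z$ has rank $r$ and a unique exact NMF $(W_z,H_z)$. Moreover $\sigma_r(V_0)\ge1$, and $V_0$ is rational with a common denominator at most $r^c$.

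\smallskip\noindent
(B) For every such $z$, \ $\dist\big((W_z,H_z),(W_0,H_0)\big)\ge\frac1{12}\,z^{2^{-N}}$.

\smallskip\noindent
(C) For $0<\varepsilon\le r^{-c2^N}$, every $(W,H)\in\Sol(V_0,\varepsilon)$ satisfies
$\dist\big((W,H),(W_0,H_0)\big)\ge\frac1{12}\,\varepsilon^{2^{-N}}$.
\end{theorem}

Let $\alpha_r$ be the infimum of $\alpha(V)$ over the matrices of all sizes that satisfy Assumption~\ref{as}. Theorems~\ref{thm:upper} and~\ref{thm:lower} give
\[
81^{-r^2}\le\alpha_r\le2^{-\lfloor(r-3)/5\rfloor^2}\qquad(r\ge8).
\]
The same bounds hold for the infimum over positive matrices with a unique NMF. At $\varepsilon=r^{-c2^N}$, a lower bound that is doubly exponentially small in $r^2$ moves every optimal solution by at least $r^{-c}/12$. No jump between isolated exact factorizations is involved, since there is only one.

The proof is in Appendix~\ref{app:lower} and has three ingredients.

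The first is a way to impose equations. Nonnegativity only gives inequalities on the rows of $Q$ and the columns of $P$. We choose them so that their slacks add up to $2r-\tr Q-\tr P$, which vanishes when $Q$ is unit triangular. This forces pairs of inequalities to act as linear equations, with an error proportional to the residual.

The second is an arrangement of the squarings. The inverse of a block triangular matrix contains a matrix product, and we use $N$ of its entries as squaring gates. Each of these entries also contains many unwanted products. We place gate $(i,j)$ in column $i+j$, in the manner of Ruzsa and Szemer\'edi~\cite{RS}. In lexicographic order, every unwanted product then has a factor from later in the chain, and is negligible.

The third is a column of the data with small entries. It makes the constraint $H\ge\varepsilon$ expensive unless the last variable of the chain is at least $\varepsilon$.

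\subsection{Consequences for Poisson data}\label{sec:poisson}

Let the entries of $Y$ be independent Poisson variables with means $TV_{ij}$, where $T\ge1$. Then $\Sol(Y/T,0)$ is the set of maximum likelihood estimates, and $\|Y/T-V\|=O(T^{-1/2})$ in probability. Under Assumption~\ref{as}, and for any $\varepsilon\le T^{-1/2}$, Theorem~\ref{thm:upper} shows that the pairs in $\Sol(Y/T,\varepsilon)$ approach $\Sol(V,0)$ at the rate $T^{-81^{-r^2}/2}$ in probability. No other estimator has a better order of exponent in the worst case.

\begin{corollary}
With the notation of Theorem~\ref{thm:lower}, let $T\ge1$ and $z=r^{-c2^N}T^{-1/2}$. For every estimator of the factors from $Y$, there is $V\in\{V_0,V_z\}$ for which, with probability at least $1/4$, the estimate is at distance at least
\[
\tfrac1{24}\,r^{-c}\,T^{-2^{-N-1}}
\]
from the unique NMF of $V$. In particular, an error below $r^{-c}/48$ with probability above $3/4$ for both matrices requires $T>2^{2^{N+1}}$.
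\end{corollary}

\begin{proof}
We use Le Cam's two-point argument~\cite[Chapter 2]{Tsy}. By~\eqref{eq:d}, the KL divergence between the two laws of $Y$ is $T\,D(V_0|V_z)\le Tz^2r^c\le1/2$. By Pinsker's inequality their total variation distance is at most $1/2$. Hence every test errs with probability at least $1/4$ under one of them. By Theorem~\ref{thm:lower}(B), an estimate with error below $z^{2^{-N}}/24$ identifies the correct matrix.
\end{proof}

\subsection{Lipschitz stability}\label{sec:lip}

\begin{definition}[\cite{KK}]
The pair $(W^*,H^*)$ is \emph{infinitesimally rigid} if $M=0$ is the only $r\times r$ matrix with zero diagonal such that
\begin{equation}\label{eq:flex}
(W^*M)_{ik}\le0\ \text{ whenever }W^*_{ik}=0,\qquad (MH^*)_{kj}\ge0\ \text{ whenever }H^*_{kj}=0 .
\end{equation}
\end{definition}

This condition can be tested by linear programming.

\begin{theorem}\label{thm:rigid}
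Let Assumption~\ref{as} hold, and suppose that the exact NMF of $V$ is unique.

\smallskip\noindent
(i) If $(W^*,H^*)$ is infinitesimally rigid, then $\dist((W,H),(W^*,H^*))\le C\|WH-V\|$ for all nonnegative pairs with small enough residual. Hence $\alpha(V)\ge1/2$, and $\alpha(V)=1$ if $V>0$.

\smallskip\noindent
(ii) Otherwise $\alpha(V)\le1/2$.
\end{theorem}

\begin{proof}
(i) Let $\Delta=WH-V$ tend to zero. By Theorem~\ref{thm:upper} and uniqueness, we can permute and rescale so that $(W,H)\to(W^*,H^*)$. Then $P\to I$ in Proposition~\ref{prop:red}. Rescale again so that $Q=I+M$, where $M$ has zero diagonal and $M\to0$. We get
\[
H=H^*+MH^*+O(\|\Delta\|),\qquad W=W^*-W^*M+O(\|M\|^2+\|\Delta\|).
\]
Thus $M$ violates~\eqref{eq:flex} by $O(\|M\|^2+\|\Delta\|)$. By rigidity, homogeneity and compactness of the unit sphere, the largest violation is at least $\|M\|/C$. So $\|M\|=O(\|\Delta\|)$, which proves the error bound. Proposition~\ref{prop:res} then gives the exponents.

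(ii) Let $M\ne0$ have zero diagonal and satisfy~\eqref{eq:flex}. For small $t>0$, the pair $(W^*(I-tM),(I+tM)H^*)$ is nonnegative. It is therefore optimal for $U=V-t^2W^*M^2H^*$ and $\varepsilon=0$. The derivative of its $k$th term at $t=0$ is $W^*(e_kM_{k,:}-M_{:,k}e_k^\top)H^*$, which is nonzero for some $k$. So its distance to $(W^*,H^*)$ is at least $t/C$, while $\|U-V\|=O(t^2)$.
\end{proof}

A matrix $H\in\R_+^{r\times n}$ is \emph{sufficiently scattered}~\cite{HSS} if $q^\top H\ge0$ implies $e^\top q\ge\|q\|$, with equality only for $q$ in $\mathcal A=\bigcup_k\R_+e_k$. We say that it has \emph{margin} $\mu\in(0,1]$ if
\[
q^\top H\ge0\quad\Longrightarrow\quad e^\top q\ge\|q\|+\mu\min_{a\in\mathcal A}\|q-a\| .
\]
The next theorem, proved in Appendix~\ref{app:ssc}, makes the uniqueness theorem of~\cite{HSS} quantitative. It needs no volume penalty.

\begin{theorem}\label{thm:ssc}
Let Assumption~\ref{as} hold, and let $W^{*\top}$ and $H^*$ be sufficiently scattered. Then they have a common margin $\mu>0$. Let $\sigma$ be as in Proposition~\ref{prop:red}, and let $\omega$ be the smallest of the row sums of $W^*$ and the column sums of $H^*$. Every nonnegative pair with $\|WH-V\|\le\min\{\sigma^2/2,\ \mu\sigma\omega/(100r^2)\}$ satisfies
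\[
\dist\big((W,H),(W^*,H^*)\big)\le\frac{60\,r^2\,\|W^*\|_2\|H^*\|_2}{\mu\sigma\omega}\,\|WH-V\| .
\]
Hence $\alpha(V)\ge1/2$, and $\alpha(V)=1$ if $V>0$.
\end{theorem}

\section{Conclusion}

We have studied how the optimal solutions of KL NMF respond to noise and to a lower bound on the factors. For matrices of rank $r$ with an exact NMF, the worst-case H\"older exponent is $2^{-\Theta(r^2)}$, and uniqueness does not change this order. Uniqueness alone is thus a weak reason to trust computed factors. For positive matrices with a unique NMF, infinitesimal rigidity is exactly what is needed for a linear bound, and sufficiently scattered factors give a linear bound with an explicit constant.

Theorem~\ref{thm:lower} is a worst-case statement for very small perturbations, and makes no claim about typical data. We have not determined the constant in front of $r^2$. For matrices outside Assumption~\ref{as}, we have only shown that the exponent is positive.

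\appendix
\section{Technical proofs}\label{app}

\subsection{Proof of Proposition~\ref{prop:general}}\label{app:general}

Let $F_U(X)=\sum_{i,j}(X_{ij}-U_{ij}\log X_{ij})$, which differs from $D(U|X)$ by a term independent of $X$. Fix $(W',H')\in\Sol(V,0)$ and put $F^*=F_V(W'H')$. Let $(W,H)\in\Sol(U,\varepsilon)$ and $X=WH$, with $\eta=\|U-V\|+\varepsilon>0$ small.

Adding $\eta$ to all entries of $W'$ and $H'$ gives a feasible pair. Its product exceeds $W'H'$ by $O(\eta)$ and has entries at least $\eta^2$. Hence $F_U(X)\le F^*+C\eta\log(1/\eta)$. The terms of $F_U$ are uniformly bounded below, so each of them is bounded above at $X$. Thus $X\le C$, and $X_{ij}\ge1/C$ whenever $V_{ij}>0$. Since $U_{ij}-V_{ij}\ge0$ when $V_{ij}=0$, we obtain
\[
F_V(X)=F_U(X)+\sum_{i,j}(U_{ij}-V_{ij})\log X_{ij}\le F^*+C\sqrt\eta .
\]

Rescale so that $W_{:,k}$ and $H_{k,:}$ have equal sums, and set both to zero if their product is zero. For a fixed large $R$, this pair and $(W',H')$ lie in the compact semialgebraic set
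\[
\mathcal K=\{(W,H):\ 0\le W,H\le R,\ \ (WH)_{ij}\ge1/R\text{ whenever }V_{ij}>0\}.
\]
The function $g=F_V(WH)-F^*$ is nonnegative on $\mathcal K$ and analytic near it. By the \L ojasiewicz inequality~\cite[Theorem 6.4]{BiM}, the Euclidean distance from a point of $\mathcal K$ to $\mathcal K\cap g^{-1}(0)$ is at most $Cg^\beta$ for some $\beta>0$. The rank-one terms are Lipschitz on $\mathcal K$, so $\alpha(V)\ge\beta/2$. \qed

\subsection{Proof of Theorem~\ref{thm:upper}}\label{app:upper}

Let $\Delta=WH-V$ be small. By Proposition~\ref{prop:red}, $W$ has no zero column, so we may scale its columns to have unit sum. Then $e^\top H=e^\top WH$, so $W$ and $H$ are bounded. Hence $P=W^{*\dagger}W$ and $Q=H\hat H^\dagger$ have entries bounded by some $R\ge1$ that depends only on $V$. Moreover,
\[
W^*P=W+O(\|\Delta\|),\qquad QH^*=H+O(\|\Delta\|).
\]
Define a polytope in $\R^{2r^2}$ and a quartic polynomial by
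\[
\Pi=\{(A,B):\ W^*A\ge0,\ BH^*\ge0,\ |A_{kl}|,|B_{kl}|\le R\},\qquad g(A,B)=\|AB-I\|^2 .
\]
The polytope contains $(I,I)$. By Hoffman's bound~\cite{Hof}, the distance to a nonempty polyhedron is at most a constant times the violation of its inequalities. So some $y_0\in\Pi$ is within $O(\|\Delta\|)$ of $(P,Q)$, and $g(y_0)=O(\|\Delta\|^2)$.

The theorem of D'Acunto and Kurdyka~\cite{DK} states that a real polynomial $f$ of degree $d\ge2$ in $s$ variables satisfies $\|\nabla f\|\ge\kappa|f|^{1-1/(d(3d-3)^{s-1})}$ near each of its zeros, for some $\kappa>0$. Apply it to the restriction of $g$ to the affine hull of each face $\Phi$ of $\Pi$ on which $g$ is not constant. Put $\varrho=4\cdot9^{2r^2-1}$. There are finitely many faces and they are compact. So there are $\kappa,g_0>0$ such that, for every face $\Phi$,
\begin{equation}\label{eq:face}
\|\nabla_\Phi\, g(y)\|\ge\kappa\,g(y)^{1-1/\varrho}\qquad\text{for all }y\in\Phi\text{ with }0<g(y)\le g_0 .
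\end{equation}
Here $\nabla_\Phi$ is the gradient along $\Phi$. For faces on which $g$ is constant, the statement is vacuous once $g_0$ is small.

For small $\Delta$ we have $g(y_0)\le g_0$. Let $y_1$ minimize $g(y)^{1/\varrho}+\frac{\kappa}{2\varrho}\|y-y_0\|$ over $\Pi$. Then $g(y_1)\le g(y_0)$. Suppose $g(y_1)>0$, and let $\Phi$ be the face with $y_1$ in its relative interior. By~\eqref{eq:face}, $\|\nabla_\Phi\, g^{1/\varrho}(y_1)\|\ge\kappa/\varrho$, which contradicts minimality. Therefore $g(y_1)=0$ and
\[
\|y_1-y_0\|\le\frac{2\varrho}\kappa\, g(y_0)^{1/\varrho}=O(\|\Delta\|^{2/\varrho}).
\]
Writing $y_1=(A,B)$, the pair $(W^*A,BH^*)$ is an exact NMF within $O(\|\Delta\|^{2/\varrho})$ of $(W,H)$. As $\varrho\le81^{r^2}$, the error bound follows. Proposition~\ref{prop:res} gives the bound on $\alpha(V)$. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

Let $p=\lfloor(r-3)/5\rfloor$, $N=p^2$, $\gamma=2^{-N}$ and $\rho=1/(5p)$. In this proof, $C$ and the constants in $O(\cdot)$ are bounded by absolute powers of $r$. We will choose a small parameter $\tau$ and then a large parameter $K$. The constants do not depend on $\tau$ until $\tau$ is fixed at the end of Step 3, and they never depend on $K$.

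\subsubsection*{Step 1: a chain of squarings}

For $i\in[p]$ and $j\in[p+1]$, let $t(i,j)=(i-1)p+j$. Note that $t(i,p+1)=t(i+1,1)$ for $i<p$. For $x\in\R^{N+1}$ and $t=t(i,j)$ with $i,j\in[p]$, define
\[
f_t(x)=\sum_{\substack{i',j'\in[p]\\ i'+j'=i+j}}x_{t(i,j')}\,x_{t(i',j')} .
\]
The term with $j'=j$ is $x_t^2$. If $j'>j$, then $t(i,j')>t$. If $j'<j$, then $i'>i$, so $t(i',j')>t$. Thus each of the other terms, of which there are fewer than $p$, has a factor with index larger than $t$. With $m_t=\max_{s\ge t}|x_s|$, this gives
\begin{equation}\label{eq:ft}
|f_t(x)-x_t^2|\le m_{t+1}/5\qquad\text{whenever }\|x\|_\infty\le\rho .
\end{equation}
Consider the system
\begin{equation}\label{eq:chain}
x_1\ge0,\qquad x_{t+1}=f_t(x)\quad(t\in[N]).
\end{equation}

\begin{lemma}\label{lem:chain}
(i) Suppose that $\|x\|_\infty\le\rho$, that $|x_{t+1}-f_t(x)|\le\eta$ for all $t\in[N]$, and that $|x_{N+1}|\ge3\eta$. Then $\|x\|_\infty\ge|x_{N+1}|^\gamma/3$.

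(ii) For $0\le z\le(\rho/3)^{2^N}$, the system~\eqref{eq:chain} has exactly one solution $x(z)$ with $\|x\|_\infty\le\rho$ and $x_{N+1}=z$. It satisfies $z^\gamma/3\le\|x(z)\|_\infty\le3z^\gamma$.
\end{lemma}

\begin{proof}
(i) Applying~\eqref{eq:ft} at all indices from $t$ to $N$ gives $m_{t+1}\le m_t^2+m_{t+1}/5+\eta$. Since $\eta\le m_{t+1}/3$, we get $m_{t+1}\le3m_t^2$. Hence $3m_{N+1}\le(3m_1)^{2^N}$.

(ii) Let $x$ solve~\eqref{eq:chain} with $\|x\|_\infty\le\rho$. As in (i), $m_{t+1}\le3m_t^2\le\frac35m_t$, so $m_t=|x_t|$. Then~\eqref{eq:ft} reads $|x_{t+1}-x_t^2|\le|x_{t+1}|/5$. Therefore $x_1\ge\dots\ge x_{N+1}\ge0$ and $x_t^2\le3x_{t+1}$. Iterating, and using (i), we obtain
\begin{equation}\label{eq:twosided}
x_{N+1}^\gamma/3\le x_1=\|x\|_\infty\le3x_{N+1}^\gamma .
\end{equation}

For existence, fix $x_1\in[0,\rho]$. The map $(x_2,\dots,x_{N+1})\mapsto(f_1(x),\dots,f_N(x))$ sends $[-\rho,\rho]^N$ into itself. It is a contraction in the maximum norm, with factor $2p\rho=2/5$. Its fixed point is continuous in $x_1$ and is zero at $x_1=0$. At $x_1=\rho$ it has $x_{N+1}\ge(\rho/3)^{2^N}$, by~\eqref{eq:twosided}. So the value $z$ is attained.

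Uniqueness for $z=0$ follows from~\eqref{eq:twosided}. For $z>0$ all entries are positive, and $x_t^2=x_{t+1}(1-g_t)$. Here $g_t$ is a sum of fewer than $p$ monomials $x_{s'}x_s/x_{t+1}$ with $s>t$, each at most $\rho$. Take two solutions, and let $\Lambda$ be the largest difference between the logarithms of corresponding entries. Each monomial differs between them by at most $3\rho\Lambda$. So $g_t$ differs by at most $3\Lambda/5$ and, as $g_t\le1/5$, $\log(1-g_t)$ differs by at most $3\Lambda/4$. The last entries agree, so $2\Lambda\le\Lambda+3\Lambda/4$. Hence $\Lambda=0$.
\end{proof}

\subsubsection*{Step 2: the chain as linear conditions on a matrix and its inverse}

Let $J=\{2,\dots,r-1\}$. Give the first $5p+1$ elements of $J$ the following names, group by group:
\[
u_i,\,u_i'\quad(i\in[p]);\qquad v_j\quad(0\le j\le p+1);\qquad w_s\quad(2\le s\le2p).
\]
For $x\in\R^{N+1}$ we define a unit upper triangular $r\times r$ matrix $Q(x)$. For $i\in[p]$, put
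\begin{equation}\label{eq:Qx}
\begin{aligned}
&Q_{u_iv_j}=Q_{u'_iv_j}=x_{t(i,j)}\quad(j\in[p+1]),\qquad Q_{u_iv_0}=x_{t(i,1)},\qquad Q_{u'_iv_0}=x_{t(i,p+1)},\\
&Q_{v_jw_{i+j}}=x_t,\quad Q_{u_iw_{i+j}}=x_{t+1},\quad Q_{u_i'w_{i+j}}=x_t+x_{t+1}\qquad(j\in[p],\ t=t(i,j)).
\end{aligned}
\end{equation}
All other off-diagonal entries in $J\times J$ are zero. The entries $Q_{1l}$, $l\in J$, are chosen so that these columns sum to one. The last column is then chosen so that all rows sum to one. The total sum is $r$, so the last column also sums to one. Thus $Q(x)e=e$ and $e^\top Q(x)=e^\top$.

Consider the following conditions on a matrix $Q$ and its inverse $P$, with $i,j\in[p]$ unless indicated.
\begin{itemize}
\item[(R1)] $Q_{kl}=0$ for all $l<k$, and at all off-diagonal positions of $J\times J$ that do not appear in~\eqref{eq:Qx}.
\item[(R2)] $Q_{u_iv_0}=Q_{u_iv_1}$, \ $Q_{u'_iv_0}=Q_{u'_iv_{p+1}}$, \ $Q_{u_iw_{i+j}}=Q_{u_iv_{j+1}}$, \ $Q_{u'_iw_{i+j}}=Q_{u'_iv_j}+Q_{u'_iv_{j+1}}$.
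\item[(R3)] $Q_{u_1v_1}\ge0$.
\item[(C1)] $P_{u_iv_j}=P_{u'_iv_j}$ for $j\in[p+1]$, and $P_{u'_iv_0}=P_{u_{i+1}v_0}$ for $i<p$.
\item[(C2)] $P_{u_iw_{i+j}}=0$ and $P_{u'_iw_{i+j}}=P_{v_jw_{i+j}}$.
\end{itemize}
Each condition involves only off-diagonal entries of one row of $Q$, or of one column of $P$.

Suppose that $Q$ has unit diagonal and satisfies (R1). The $J\times J$ block of $P$ is then the inverse of that of $Q$. For $u$, $v$, $w$ in the three groups, this gives
\begin{equation}\label{eq:inv}
P_{uv}=-Q_{uv},\qquad P_{vw}=-Q_{vw},\qquad P_{uw}=\sum_{j=1}^pQ_{uv_j}Q_{v_jw}-Q_{uw}.
\end{equation}
For $Q=Q(x)$ and $t=t(i,j)$, we find $P_{u_iw_{i+j}}=f_t(x)-x_{t+1}$ and $P_{u'_iw_{i+j}}=f_t(x)-x_{t+1}-x_t$. So $Q(x)$ satisfies all five groups of conditions when $x$ solves~\eqref{eq:chain}.

\subsubsection*{Step 3: imposing the conditions by nonnegativity}

Write each equation above as two inequalities, and divide every inequality by two. Each row condition takes the form $(Q\ell)_k\ge0$ and each column condition the form $(\ell^\top P)_k\ge0$, with $\ell\in\{0,\pm\frac12\}^r$ and $\ell_k=0$. Add the trivial pairs $(k,\ell)=(k,0)$, $k\in[r]$, to both lists. Let $0<\tau\le1/(8r)$ and define two matrices.
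\begin{itemize}
\item The first $r$ columns of $H^\circ$ form $I+\tau ee^\top$. The others are the vectors $e-e_k+\ell$, one for each row condition $(k,\ell)$.
\item The first $r$ rows of $W^*$ form $I+\tau ee^\top$. The others are the vectors $(e-e_k+\ell)^\top$, one for each column condition $(k,\ell)$.
\end{itemize}
Both matrices have entries in $[0,2]$ and $\sigma_r\ge1$. The product $V^\circ=W^*H^\circ$ has rank $r$, and its entries lie in $[\tau,4r]$. Its numbers of rows and columns are at most an absolute constant times $r^2$.

\begin{lemma}\label{lem:real}
The following holds for $\tau\le1/C$.

(i) Let $x$ solve~\eqref{eq:chain}, $Q=Q(x)$ and $P=Q^{-1}$. If $\|Q-I\|,\|P-I\|\le\tau$, then $W^*P\ge0$ and $QH^\circ\ge0$.

(ii) Let $W,H\ge0$ with $\|WH-V^\circ\|\le\eta\le\tau$. After a permutation and a rescaling of the terms, the matrices of Proposition~\ref{prop:red} satisfy $Qe=e$ and $P,Q=I+O(\tau)$. Define $x_{t(i,j)}=Q_{u_iv_j}$ for $i,j\in[p]$, and $x_{N+1}=Q_{u_pv_{p+1}}$. Then $\|x\|_\infty\le\rho$ and
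\[
Q=Q(x)+O(\eta),\qquad x_1\ge-C\eta,\qquad x_{t+1}=f_t(x)+O(\eta)\quad(t\in[N]).
\]
Moreover, every column of $W$ has an entry at most $C\eta$, and
\begin{equation}\label{eq:far}
\dist\big((W,H),(W^*,H^\circ)\big)\ge\|x\|_\infty/2-C\eta .
\end{equation}
\end{lemma}

\begin{proof}
(i) We have $Q(e_l+\tau e)=Qe_l+\tau e\ge0$. The $k$th entry of $Q(e-e_k+\ell)$ is $(Q\ell)_k\ge0$. The other entries are positive, because those of $e-e_k+\ell$ are at least $1/2$ and
\begin{equation}\label{eq:quarter}
\|Qh-h\|_\infty\le2\sqrt r\,\tau\le1/4\qquad\text{for all }h\in[-2,2]^r .
\end{equation}
The argument for $W^*P$ is the same, since $P$ has unit diagonal and $e^\top P=e^\top$.

(ii) \emph{Localization.} The leading $r\times r$ block of $WH$ is $I+O(\tau)$. For each $l\in[r]$, choose $k$ with $W_{lk}H_{kl}\ge1/(2r)$. For $i\in[r]\setminus\{l\}$, nonnegativity gives $W_{ik}H_{kl}\le C\tau$, and hence $W_{ik}\le C\tau W_{lk}$. For small $\tau$, distinct values of $l$ therefore give distinct values of $k$. After permuting and rescaling, the first $r$ rows of $W$ form $I+O(\tau)$. So do those of $\hat W$. As $W=\hat WP$, we obtain $P,Q=I+O(\tau)$. A further rescaling by factors $1+O(\tau)$ gives $Qe=e$, and so $Pe=e$.

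\emph{The slacks are small.} Put $a_k=1-Q_{kk}$ and $b_k=(e^\top P)_k-P_{kk}$. We have $H=QH^\circ+O(\eta)$ and $W=W^*P+O(\eta)$. Nonnegativity of $H$ and $W$ gives, for each row condition and each column condition respectively,
\begin{equation}\label{eq:slack}
a_k+(Q\ell)_k\ge-C\eta,\qquad b_k+(\ell^\top P)_k\ge-C\eta .
\end{equation}
In particular $a_k,b_k\ge-C\eta$. Let $S=\sum_k(|a_k|+|b_k|)$. Write $M=Q-I=M_1+M_0$, where $M_1$ is the strictly upper triangular part. The diagonal of $M_0$ consists of the numbers $-a_k$. By (R1) and~\eqref{eq:slack}, $|Q_{kl}|\le2a_k+C\eta$ for $l<k$. Hence $\|M_0\|\le C(S+\eta)$.

Since $e^\top Pe=r$ and $Q+P-2I=M^2P$, we have
\[
\sum_k(a_k+b_k)=2r-\tr Q-\tr P=-\tr\big(M^2(I+M)^{-1}\big).
\]
The function $A\mapsto\tr(A^2(I+A)^{-1})$ vanishes at $M_1$. Its gradient is $O(\tau)$ on the segment from $M_1$ to $M$. It follows that
\[
S\le\sum_k(a_k+b_k)+C\eta\le C\tau\|M_0\|+C\eta\le C\tau S+C\eta .
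\]
For $C\tau\le1/2$ this gives $S=O(\eta)$.

\emph{Reading off the chain.} By~\eqref{eq:slack}, all five groups of conditions now hold up to $O(\eta)$. The diagonals of $Q$ and $P$ are $1+O(\eta)$, and~\eqref{eq:inv} holds up to $O(\eta)$. Since $b_k=O(\eta)$, the columns of $P$, and hence those of $Q$, sum to $1+O(\eta)$.

In this paragraph all equalities are up to $O(\eta)$. By (C1), (R2) and~\eqref{eq:inv}, we have $Q_{u'_iv_j}=Q_{u_iv_j}$ for $j\in[p+1]$ and, for $i<p$,
\[
Q_{u_iv_{p+1}}=Q_{u'_iv_{p+1}}=Q_{u'_iv_0}=Q_{u_{i+1}v_0}=Q_{u_{i+1}v_1}.
\]
Together with (R2), this shows that the entries of rows $u_i$ and $u_i'$ are as in~\eqref{eq:Qx}. Then~\eqref{eq:inv} gives $P_{u'_iw_{i+j}}-P_{u_iw_{i+j}}=-x_t$, where $t=t(i,j)$. By (C2), $Q_{v_jw_{i+j}}=x_t$. So $Q$ agrees with $Q(x)$ on $J\times J$. By (R1) and the row and column sums, it agrees everywhere. Finally, $P_{u_iw_{i+j}}=0$ is the equation $x_{t+1}=f_t(x)$.

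\emph{The remaining claims.} Condition (R3) gives $x_1\ge-C\eta$, and $\|x\|_\infty\le C\tau\le\rho$. In the row corresponding to $(e-e_k)^\top$, the $k$th entry of $W$ is $b_k+O(\eta)=O(\eta)$.

The $k$th term of $(W,H)$ is $W^*P_{:,k}Q_{k,:}H^\circ+O(\eta)$. Since $\sigma_r(W^*),\sigma_r(H^\circ)\ge1$, its distance from the $l$th term of $(W^*,H^\circ)$ is at least
\[
\|P_{:,k}Q_{k,:}-e_le_l^\top\|-C\eta\ \ge\ |P_{kk}Q_{kj}|-C\eta ,
\]
for every $l$ and every $j\ne k$. We have $P_{kk}\ge1/2$, and each $x_t$ is an off-diagonal entry of $Q$. This proves~\eqref{eq:far}.
\end{proof}

Fix $\tau$ so that Lemma~\ref{lem:real} holds, with $1/\tau$ an integer bounded by an absolute power of $r$. From now on the constants may depend on $\tau$. By Lemma~\ref{lem:chain}(ii), there is $z_0=C^{-2^N}\le\tau/4$ such that Lemma~\ref{lem:real}(i) applies to $x(z)$ for all $z\in[0,z_0]$.

\subsubsection*{Step 4: the matrices $V_z$, and parts (A) and (B)}

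Let $u=u_p$ and $v=v_{p+1}$, and let $K\ge2$ be an integer. For $0\le z\le z_0$, define
\[
h^-_z=e-e_u-\frac{e_v-ze_u}K,\qquad h^+_z=\frac{e-e_u+e_v-ze_u}K,\qquad V_z=W^*\,[\,H^\circ,\ h^-_z,\ h^+_z\,].
\]
The matrix $V_z$ has rank $r$, and its entries lie in $[\tau/(2K),4r]$. Also $\|V_z-V_0\|\le Cz/K\le z$ once $K\ge C$, and $\sigma_r(V_0)\ge1$. The entries of $V_0$ are rational with common denominator $4K/\tau^2$.

For $Q=Q(x)$, we have
\begin{equation}\label{eq:last}
(Qh^-_z)_u=\frac{z-x_{N+1}}K,\qquad (Qh^+_z)_u=\frac{x_{N+1}-z}K .
\end{equation}
If $\|Q-I\|\le\tau$, then by~\eqref{eq:quarter} the other entries of $Qh^-_z$ and of $KQh_z^+$ are at least $1/4$. Taking $x=x(z)$ and using Lemma~\ref{lem:real}(i), we obtain an exact NMF
\[
W_z=W^*Q^{-1},\qquad H_z=Q\,[\,H^\circ,h_z^-,h_z^+\,].
\]

Conversely, take any exact NMF of $V_z$. Apply Lemma~\ref{lem:real}(ii) with $\eta=0$ to all but its last two columns. After permuting and rescaling, $W=W^*Q(x)^{-1}$, where $x$ solves~\eqref{eq:chain} and $\|x\|_\infty\le\rho$. Since $W$ has full column rank, $H=Q(x)[H^\circ,h_z^-,h_z^+]$. Nonnegativity and~\eqref{eq:last} force $x_{N+1}=z$. Hence $x=x(z)$ by Lemma~\ref{lem:chain}(ii), and the NMF is unique.

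We have $x(0)=0$, so $(W_0,H_0)=(W^*,[H^\circ,h_0^-,h_0^+])$. Deleting columns does not increase $\dist$. Thus~\eqref{eq:far} and Lemma~\ref{lem:chain}(ii) give $\dist((W_z,H_z),(W_0,H_0))\ge z^\gamma/6$.

\subsubsection*{Step 5: part (C)}

Let $0<\varepsilon\le z_0/K$. We first bound the optimal value. Let $Q=Q(x(K\varepsilon))$. By~\eqref{eq:last} with $z=0$, we have $QH_0\ge-\varepsilon$, and every entry of the last column of $QH_0$ is at least $\varepsilon$. Add $\varepsilon$ to every entry of $W^*Q^{-1}$, and add $2\varepsilon$ to every entry of $QH_0$ outside its last column. The resulting pair is feasible for~\eqref{eq:P}.

Recall that $Qe=e$ and $e^\top Q=e^\top$. If $h$ is a column of $H_0$ other than the last, the corresponding column of the new product exceeds $W^*h$ by
\[
\varepsilon(e^\top h)e+2\varepsilon W^*e+2r\varepsilon^2e .
\]
This is nonnegative and $O(\varepsilon)$, while $W^*h\ge\tau$. In the last column the excess is $\varepsilon(e^\top h_0^+)e=(r\varepsilon/K)e$, while $W^*h_0^+\ge\tau/K$. By~\eqref{eq:d}, the optimal value is at most $C\varepsilon^2$, with $C$ independent of $K$.

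Now let $(W,H)\in\Sol(V_0,\varepsilon)$. By~\eqref{eq:d}, the square roots of the entries of $WH$ and $V_0$ differ by $O(\varepsilon)$. So $\|WH-V_0\|\le C\varepsilon$. The last column of $V_0$ is $O(1/K)$ and $\varepsilon\le1/K$. Hence the last column $h$ of $H$ satisfies the stronger bound
\[
\|Wh-W^*h_0^+\|\le C\varepsilon/\sqrt K .
\]

Apply Lemma~\ref{lem:real}(ii) to all but the last two columns, with $\eta=C\varepsilon$. This is at most $\tau$ for $K\ge C$. Permute and rescale the whole pair accordingly, and let $P$, $Q$, $\hat W$ and $x$ now be the objects of that lemma. We have
\[
\hat W(Ph-h_0^+)=(Wh-W^*h_0^+)+(W^*-\hat W)h_0^+ .
\]
Since $\sigma_r(\hat W)\ge1/2$ and $\|h_0^+\|\le C/K$, it follows that $\|h-Qh_0^+\|\le C\varepsilon/\sqrt K$. As $(Qh_0^+)_u=(1-Q_{uu}+x_{N+1})/K$ and $Q_{uu}=1+O(\varepsilon)$, we get
\[
h_u\le x_{N+1}/K+C\varepsilon/\sqrt K .
\]

Every product $W_{ik}H_{kj}$ is at least $\varepsilon^2$, and this is unaffected by permuting and rescaling. By Lemma~\ref{lem:real}(ii), column $u$ of $W$ has an entry at most $C\varepsilon$. Therefore $h_u\ge\varepsilon/C$. The two bounds on $h_u$ give
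\[
x_{N+1}\ge\big(K/C-C\sqrt K\big)\,\varepsilon .
\]
The errors $|x_{t+1}-f_t(x)|$ are at most $C\varepsilon$, independently of $K$. So we can fix $K$, bounded by an absolute power of $r$, for which $x_{N+1}$ is at least $\varepsilon$ and at least three times these errors. Lemma~\ref{lem:chain}(i) yields $\|x\|_\infty\ge\varepsilon^\gamma/3$. By~\eqref{eq:far},
\[
\dist\big((W,H),(W_0,H_0)\big)\ge\varepsilon^\gamma/6-C\varepsilon .
\]
Since $\gamma\le1/2$, the right-hand side is at least $\varepsilon^\gamma/12$ when $\varepsilon\le(12C)^{-2}$.

All restrictions on $z$ and $\varepsilon$ hold when these are at most $r^{-c2^N}$, for a large absolute constant $c$. The bounds on the entries and on the denominator hold for such a $c$ as well. \qed

\subsection{Proof of Theorem~\ref{thm:ssc}}\label{app:ssc}

\emph{Existence of a margin.} Let $H$ be sufficiently scattered, and fix $k$. Let $\mathcal Y$ be the closed cone of vectors $y$ with $y_k=0$ and $y^\top H_{:,j}\ge0$ whenever $H_{kj}=0$. For nonzero $y\in\mathcal Y$ and small $t>0$, we have $(e_k+ty)^\top H\ge0$. So $1+te^\top y\ge\|e_k+ty\|>1$, that is, $e^\top y>0$. By compactness, $e^\top y\ge\kappa\|y\|$ on $\mathcal Y$ for some $\kappa>0$.

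Up to scaling, a vector $q$ near the ray $\R_+e_k$ with $q^\top H\ge0$ equals $e_k+y$ for a small $y\in\mathcal Y$. Then $e^\top q-\|q\|\ge\kappa\|y\|-\|y\|^2/2$. This gives a margin near each ray. On the remaining unit vectors with $q^\top H\ge0$, the function $e^\top q-\|q\|$ is bounded away from zero by compactness.

\emph{The error bound.} Let $\Delta=WH-V$ and $\theta=2\|\Delta\|/(\sigma\omega)$, so that $\theta\le\mu/(50r^2)$. In Proposition~\ref{prop:red}, both $\|\hat W-W^*\|$ and $\|\hat H-H^*\|$ are at most $\theta\omega$. Let $q_k^\top$ be the rows of $Q$ and $p_k$ the columns of $P$. For $q\ne0$, put $s(q)=\min_{a\in\mathcal A}\|q-a\|/\|q\|$.

From $q_k^\top\hat H\ge0$ we get $(q_k+\theta\|q_k\|e)^\top H^*\ge0$. The margin inequality and the triangle inequality give
\[
e^\top q_k\ge\|q_k\|\big(1-3r\theta+\mu s(q_k)\big)>0 .
\]
The same holds for $p_k$. Rescale so that $e^\top q_k=1$ for all $k$. Then $Pe=e$, so $\sum_ke^\top p_k=r$.

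Put $s_k=s(q_k)+s(p_k)$ and $n_k=\|p_k\|\|q_k\|$. Since $q_k^\top p_k=1$, we have $n_k\ge1$. Multiplying the inequalities for $q_k$ and $p_k$ gives $e^\top p_k\ge(1-6r\theta)n_k+\mu s_k/2$. Summing over $k$,
\[
(1-6r\theta)\sum_k(n_k-1)+\frac\mu2\sum_ks_k\le6r^2\theta\le\frac\mu8 .
\]
Hence $n_k\le8/7$ and $\sum_ks_k\le12r^2\theta/\mu\le1/4$.

The cosine of the angle between $p_k$ and $q_k$ is $1/n_k\ge7/8$. Each of the two vectors is within $15^\circ$ of a ray of $\mathcal A$, so they are near the same ray $\R_+e_i$, with $i=\pi(k)$. They are thus multiples of $e_i+y'$ and $e_i+y$, where $y_i=y_i'=0$ and $\|y\|+\|y'\|\le1.04\,s_k$. Consequently
\[
p_kq_k^\top=\frac{(e_i+y')(e_i+y)^\top}{1+y^\top y'},\qquad\|p_kq_k^\top-e_ie_i^\top\|\le2s_k .
\]
Since $\sum_kp_kq_k^\top=I$ and $2\sum_ks_k<1$, the map $\pi$ is a permutation.

The $k$th term of $(W,H)$ is $\hat Wp_kq_k^\top\hat H$. Using $\omega\le\sqrt r\min\{\|W^*\|_2,\|H^*\|_2\}$, its distance from $W^*e_ie_i^\top H^*$ is at most
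\[
\|W^*\|_2\|H^*\|_2\Big(2s_k(1+\sqrt r\theta)^2+\sqrt r\theta\,(2+\sqrt r\theta)\Big)\le\frac{30r^2\theta}{\mu}\,\|W^*\|_2\|H^*\|_2 .
\]
This is the stated bound. The exponents follow from Proposition~\ref{prop:res}. \qed

\end{document}
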